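# On training hidden Markov chains as linear-chain conditional random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear-chain conditional random field (CRF) is the posterior distribution of a hidden Markov chain (HMC) whose parameters vary with the position. We ask whether the usual homogeneous HMC can be fitted to labelled sequences as well, and as easily, as the homogeneous CRF. It cannot. With $K$ labels, there are samples on which the conditional perplexity of CRFs tends to 1, while that of every HMC is at least of order $K/\log K$; uniform guessing gives $K$. This happens at every length from 3 up to an exponential in $K$. It is NP-hard to distinguish such samples from samples on which the perplexity of HMCs also tends to 1. Moreover, deciding whether the Viterbi classifier of some HMC reproduces a sample is complete for the existential theory of the reals. For CRFs, the same problem is a linear program.

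## 1 Introduction

Consider labels $x_{1:N}$ in a finite set $\Omega$ of size $K$, and observed symbols $y_{1:N}$ in a finite set $\Lambda$. Given a sample of pairs $(x_{1:N},y_{1:N})$, we look for a model that predicts the labels from the symbols.

Two families are commonly used. A homogeneous linear-chain CRF (Lafferty et al., 2001) has arbitrary real potentials $W,V,U$:

$$p(x_{1:N}|y_{1:N})=\frac1{\kappa(y_{1:N})}\exp\Big[W(x_1)+\sum_{n=1}^{N-1}V(x_n,x_{n+1})+\sum_{n=1}^NU(x_n,y_n)\Big].\tag{1}$$

A homogeneous HMC has an initial law $\pi$ and stochastic matrices $P,E$:

$$q(x_{1:N},y_{1:N})=\pi(x_1)\prod_{n=1}^{N-1}P(x_n,x_{n+1})\prod_{n=1}^NE(x_n,y_n).\tag{2}$$

Both can be trained discriminatively, that is, by a criterion depending only on the posterior. For HMCs this goes back to Bahl et al. (1986).

Azeraf et al. (2021, 2023) construct an HMC with the posterior of any given linear-chain CRF, and conclude that the two families differ only in their parametrization. This suggests a way of training HMCs: solve the convex CRF problem, then convert the solution. However, the converted parameters depend on $n$ and $N$, even when the potentials do not. If one insists on the form (2), the conversion leaves an unwanted factor depending on the last label. Does this single factor matter for training?

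We show that in the worst case it makes almost the largest possible difference. We give three results, all for samples that a CRF fits perfectly.

- It is NP-hard to tell whether the best conditional log-loss per label of an HMC is $0$ or at least $\log K-\log\log K-O(1)$ (Proposition 2). This is optimal to first order, since uniform guessing achieves $\log K$.
- For every $\varepsilon>0$, it is NP-hard to tell whether some HMC decodes all the sequences correctly, or none decodes more than a fraction $\varepsilon$ of them correctly (Proposition 3).
- Deciding whether some HMC decodes all the sequences correctly is $\exists\mathbb R$-complete, that is, as hard as solving systems of polynomial inequalities over the reals (Proposition 4).

These results are consistent with the equivalence above. They show what its position-dependent parameters are needed for. Earlier work is discussed in Section 2.5.

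## 2 Training linear-chain CRFs and HMCs

### 2.1 Training criteria

From now on, CRFs and HMCs are homogeneous, and we write $x,y$ for $x_{1:N},y_{1:N}$. A *sample* $D$ is a list of $S$ pairs $(x,y)$ of common length $N$, with repetitions written out, given together with $\Omega$ and $\Lambda$. The *loss* of a pair is $-\log p(x|y)$, and we set

$$\mathcal L_D(p)=-\frac1{SN}\sum_{(x,y)\in D}\log p(x|y).$$

The conditional perplexity is $\exp\mathcal L_D(p)$. The infima of $\mathcal L_D$ over (1) and over the posteriors of (2) satisfy

$$0\le\mathcal L_{\rm CRF}(D)\le\mathcal L_{\rm HMC}(D)\le\log K.$$

A model *recovers* $(x,y)$ if $x$ is the unique maximizer of its posterior given $y$. The maximum a posteriori (MAP) classifier, computed by the Viterbi algorithm, then returns $x$.

We call $D$ *separable* if one CRF recovers all its pairs. By scaling the potentials, this is equivalent to $\mathcal L_{\rm CRF}(D)=0$. It is also equivalent to the feasibility of a linear program, which asks that the exponent in (1) at $x$ exceed its value at every other labelling by at least 1. The Viterbi algorithm finds violated constraints, so the ellipsoid method solves this program in polynomial time.

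In lower bounds we assume that all parameters in (2) are positive. In constructions we allow zero emission weights, provided that every $y$ in $D$ has positive total weight. Any model with this property is a limit of positive models whose posteriors converge on $D$. Zeros therefore affect neither the infima nor the existence of a recovering model.

We first record some favourable cases. They follow from standard normalizations, and (ii) is essentially the stop-symbol argument of Smith and Johnson (2007).

#### Proposition 1

We have $\mathcal L_{\rm HMC}(D)=\mathcal L_{\rm CRF}(D)$ in each of the following cases:

(i) $N\le2$;

(ii) some label and some symbol do not occur in $D$.

In general, for every CRF $p$ with $|V|\le R$, we have $\mathcal L_{\rm HMC}(D)\le\mathcal L_D(p)+2R/N$.

#### Proof

Let $\psi(i)=\sum_ve^{U(i,v)}$. For (i), take $E(i,v)=e^{U(i,v)}/\psi(i)$. Take $\pi\propto e^W\psi$ if $N=1$, and $\pi(i)P(i,j)\propto e^{W(i)+V(i,j)}\psi(i)\psi(j)$ if $N=2$.

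For (ii), let $z$ and $\#$ be the unused label and symbol, and let $\eta>0$ be small. Take $\pi\propto e^W$, $P(i,j)=\eta e^{V(i,j)}$ for $j\ne z$, and $E(i,v)=\eta e^{U(i,v)}$ for $i\ne z$, $v\ne\#$. Put the missing masses on $z$ and $\#$, with $E(z,\#)=1$. On $D$, the posterior is the CRF conditioned on avoiding $z$, whose loss is no larger.

In general, let $h$ be the right Perron vector of the matrix $e^{V(i,j)}\psi(j)$, with eigenvalue $\rho$. Take $E$ as in (i), $\pi\propto e^W\psi h$, and $P(i,j)=e^{V(i,j)}\psi(j)h(j)/(\rho h(i))$. The posterior is proportional to $p(x|y)h(x_N)$, and $\max h/\min h\le e^{2R}$. ∎

### 2.2 Comparing transitions through labelled sequences

Fix a label $a$. Let $\dagger\notin\Omega$ stand for the end of a sequence, and set $P(i,\dagger)=1$. A *comparison* $\gamma$ is an inequality

$$\frac{P(i,j)}{P(i',j)}<\frac{P(i,l)}{P(i',l)},\qquad i\ne i'\in\Omega,\quad j\ne l\in\Omega\cup\{\dagger\}.\tag{3}$$

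It is *inner* if it does not involve $\dagger$. Its *margin* $\mu_\gamma$ is the logarithm of the ratio of the right side to the left side. Its *defect* is $\max(0,-\mu_\gamma)$.

We will write comparisons in terms of

$$s(i,j)=\log\frac{P(i,j)}{P(a,j)},\qquad r(i,j)=s(i,j)-s(i,a).$$

Inequality (3) reads $s(i,j)+s(i',l)<s(i,l)+s(i',j)$, and its margin is the difference of the two sides. The same is true with $r$ in place of $s$. Since $s(a,\cdot)=s(\cdot,\dagger)=0$, a comparison can order two entries in a row or column of $s$, or an entry and $0$. Since $r(a,\cdot)=r(\cdot,a)=0$, an inner comparison can do the same for $r$ on $\Omega^2$.

Introduce a symbol $[j]$ for each label $j$, and a symbol $v_\gamma$ for each comparison in use. For $h\in\{i,i'\}$, define blocks of length three, with labels above symbols:

$$B_\gamma(h,j)=\begin{pmatrix}a&h&j\\ [a]&v_\gamma&[j]\end{pmatrix}\quad(j\in\Omega),\qquad B_\gamma(h,\dagger)=\begin{pmatrix}a&a&h\\ [a]&[a]&v_\gamma\end{pmatrix}.$$

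The *two blocks of* the comparison (3) are $B_\gamma(i',j)$ and $B_\gamma(i,l)$. A *test sequence* consists of any number of pairs $(a,[a])$ followed by such blocks. A $\dagger$-block may only stand at the end.

#### Lemma 1

(i) If both blocks of $\gamma$ occur in test sequences recovered by an HMC, then its transition matrix satisfies $\gamma$.

(ii) Suppose one test sequence contains $\omega$ copies of the first block of $\gamma$, and another contains $\omega$ copies of the second. For any HMC, their losses add up to at least $\omega$ times the defect of $\gamma$.

(iii) Let $P$ be a positive matrix, not necessarily stochastic, satisfying all comparisons in use. Let nonnegative emission weights be given for the symbols other than the $[j]$ and the $v_\gamma$. After multiplication by a common positive constant, they extend to a stochastic matrix $E$ with the following property. The weights (2), with $\pi$ uniform, recover every test sequence and give it posterior probability $\prod(1+e^{-\mu_\gamma/2})^{-1}$, where the product is over its blocks.

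The model in (iii) is a CRF, and it is an HMC when $P$ is stochastic.

#### Proof

To *flip* a block is to exchange $i$ and $i'$ at the position of $v_\gamma$. Let

$$\rho_\gamma=\frac{P(a,i)E(i,v_\gamma)}{P(a,i')E(i',v_\gamma)}.$$

Flipping the first or the second block of $\gamma$ multiplies (2) by

$$\rho_\gamma\frac{P(i,j)}{P(i',j)}\qquad\text{or}\qquad\rho_\gamma^{-1}\frac{P(i',l)}{P(i,l)},$$

respectively. The product of these two factors is $e^{-\mu_\gamma}$. Flipped positions are never adjacent, so the factors of several flips multiply.

In (i), both factors are less than 1, whence $\mu_\gamma>0$.

For (ii), the loss of $(x,y)$ is nonnegative and is at least $\log[q(x',y)/q(x,y)]$ for every $x'$. Flip the $\omega$ copies in each sequence and add the two bounds.

For (iii), set $E(h,[j])=0$ for $h\ne j$ and $E(h,v_\gamma)=0$ for $h\notin\{i,i'\}$. Choose $E(i,v_\gamma)$ and $E(i',v_\gamma)$ so that both factors equal $e^{-\mu_\gamma/2}$. Multiply all columns other than the $[j]$ by a small constant, and choose $E(j,[j])>0$ to make each row sum to 1. The labellings of a test sequence with positive weight are exactly those obtained by flips, which gives the claim. ∎

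### 2.3 Training by conditional likelihood

We need a sample in which a symbol says little about its own label, although the whole observation determines all the labels.

Let $N\ge3$ and $I=\{1,\dots,k\}\subset\Omega\setminus\{a\}$, and let $\Lambda$ contain $1,\dots,4k$. The sample $D_0$ consists of the $k^3$ sequences $x\in I^N$ with $x_{n+3}=x_n$ for $1\le n\le N-3$. Each is paired with

$$y_n=x_{n-1}+2x_n+x_{n+1},\qquad\text{where }x_0=x_{N+1}=0.$$

#### Lemma 2

(i) Take transition weights proportional to $e^{-\tau ij}$ on $I^2$. For $1\le v\le4k$, take emission weights $e^{-\tau(i^2-vi)}$ if $i\in I$, and $0$ otherwise. Then the loss of every pair of $D_0$ tends to $0$ as $\tau\to\infty$.

(ii) Let $m$ divide $k$. One can compute, in time polynomial in $k$ and $N$, numbers $\theta_{ij}\ge0$ with $\sum_{i,j\in I}\theta_{ij}\le8N/m$ such that every HMC satisfies

$$-\frac1{k^3}\sum_{(x,y)\in D_0}\log q(x|y)\ \ge\ N\log\frac k{4m}-\sum_{i,j\in I}\theta_{ij}|r(i,j)|.$$

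#### Proof

(i) Given $y$, the weight of $\xi\in I^N$ is proportional to $e^{-\tau F(\xi)}$, where

$$F(\xi)=\sum_{n<N}\xi_n\xi_{n+1}+\sum_n(\xi_n^2-y_n\xi_n).$$

With $\eta_0=\eta_{N+1}=0$, we have $F(x+\eta)-F(x)=\frac12\sum_{n=0}^N(\eta_n+\eta_{n+1})^2$. This is positive unless $\eta=0$.

(ii) Let $(X,Y)$ be uniform on $D_0$. Any three consecutive labels are independent and uniform on $I$. Divide $I$ into $m$ intervals of size $k/m$, and let $J_n$ be the one containing $X_n$. Let $\lambda_n$ be the conditional law of $X_n$ given $(J_n,Y_n)$.

Given $X$, draw $X'_1,\dots,X'_N$ independently with laws $\lambda_1,\dots,\lambda_N$. Then $(X'_n,Y_n)$ has the same law as $(X_n,Y_n)$. Define

$$\Theta_{ij}=\sum_{n<N}\big[\Pr(X'_n=i,X'_{n+1}=j)-k^{-2}\big],\qquad\theta_{ij}=|\Theta_{ij}|.$$

These numbers are computed by summing over $D_0$. All row and column sums of $\Theta$ vanish.

Apply Jensen's inequality to $q(Y)=\sum_\xi q(\xi,Y)$, using the conditional law of $X'$, and take expectations. With $H$ denoting entropy, this gives

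$$\mathbb E[-\log q(X|Y)]\ \ge\ \sum_nH(X_n|J_n,Y_n)+\mathbb E\log\frac{q(X',Y)}{q(X,Y)}.$$

In the last expectation, the initial and emission terms cancel. What remains is $\sum\Theta_{ij}\log P(i,j)$. This equals $\sum\Theta_{ij}r(i,j)$, because $\log P(i,j)-r(i,j)$ is a function of $i$ plus a function of $j$.

Given $X_n$, the variable $Y_n$ is the sum of a variable uniform on $I$ and an independent term. Thus $H(Y_n|X_n)\ge\log k$, and

$$H(X_n|J_n,Y_n)=H(X_n,Y_n)-H(J_n,Y_n)\ge2\log k-\log(4km)=\log\frac k{4m}.$$

It remains to bound $\sum\theta_{ij}$. Let $f_i$ be the law of $Y_n$ given $X_n=i$. For $i,i'$ in the same interval, $f_i$ and $f_{i'}$ differ by a translation of at most $2k/m$. They are convolutions with the uniform law on $I$, so $\|f_i-f_{i'}\|_1\le4/m$.

Let $\bar f_i$ be the average of the $f_{i'}$ over the interval of $i$, and let $\nu_n$ be uniform on $J_n$. Bayes' formula gives

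$$\mathbb E\|\lambda_n-\nu_n\|_1=\frac1k\sum_{i\in I}\|f_i-\bar f_i\|_1\le\frac4m.$$

The law of $(X'_n,X'_{n+1})$ is $\mathbb E[\lambda_n\otimes\lambda_{n+1}]$, while $\mathbb E[\nu_n\otimes\nu_{n+1}]$ is uniform on $I^2$. Their $\ell^1$ distance is therefore at most $8/m$. Summing over $n$ ends the proof. ∎

We can now state the main result.

#### Proposition 2

There is an absolute constant $C_0$ with the following property. Given $N\ge3$ and a 3-CNF formula $\varphi$ with $|\varphi|$ literal occurrences, one can build a separable sample $D$ of length $N$, with $K=\Theta(|\varphi|+\log N)$ labels, such that:

(i) if $\varphi$ is satisfiable, then $\mathcal L_{\rm HMC}(D)=0$;

(ii) if $\varphi$ is unsatisfiable, then $\mathcal L_{\rm HMC}(D)\ge\log K-\log\log K-C_0$.

The construction takes time polynomial in $|\varphi|$ and $N$. In particular, distinguishing (i) from (ii) is NP-hard for every fixed $N\ge3$.

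#### Proof

We add a small proportion of test sequences to $D_0$. When $\varphi$ is unsatisfiable, whatever an HMC gains on $D_0$ from its transitions is lost on the tests.

**Step 1: construction.** Let $\mathcal C$ be the set of clauses, $O_c$ the set of literal occurrences in clause $c$, and $O$ their disjoint union. Two occurrences *conflict* if they lie in different clauses and are opposite literals. The formula is satisfiable exactly when one can choose an element of each $O_c$ without conflict.

Let $m\ge2$ be the least integer such that $k=m2^m\ge|\mathcal C|+|O|+\log_2N$. With $\theta_{ij}$ from Lemma 2, set

$$\omega=\lfloor N/3\rfloor,\qquad M_{ij}=\lceil k^3\theta_{ij}/\omega\rceil,\qquad M=\sum_{i,j\in I}M_{ij},\qquad d=\lceil\log_2(41Nk^3)\rceil.$$

Since $\omega\ge N/5$, we have $M\le40k^3/m+k^2\le41k^3/m$, and hence $\omega M\le2^d$. The label set is

$$\Omega=I\sqcup\mathcal C\sqcup O\sqcup\{a,z,b_0,\dots,b_d,e_0,\dots,e_{d-1}\}.$$

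As $d=O(k)$, we have $K=\Theta(k)=\Theta(|\varphi|+\log N)$.

We use three groups of comparisons. For $i,j\in I$, take the following three inner comparisons with multiplicity $M_{ij}$:

$$r(b_0,b_0)<r(b_0,j)<r(i,j)<0.\tag{4}$$

For $0\le t<d$, write $b=b_t$, $b'=b_{t+1}$, $e=e_t$. Take the following five inner comparisons with multiplicity $\lceil M2^{-t-1}\rceil$:

$$\begin{gathered}r(b',b)<r(b,b),\qquad r(e,b')<r(b,b')<r(b,b),\qquad0<r(e,b),\\ r(b',b')+r(e,b)<r(b',b)+r(e,b').\end{gathered}\tag{5}$$

Finally, take the following with multiplicity one:

$$s(b_d,a)<0,\qquad s(c,b_d)<s(b_d,b_d)\qquad(c\in\mathcal C),\tag{6}$$

$$s(c,j)<s(c,b_d)\qquad(c\in\mathcal C,\ j\in\Omega\setminus(O_c\cup\{b_d\})),\tag{7}$$

$$s(c,o)+s(c',o')<s(c,o')+s(c',o)\qquad(o\in O_c,\ o'\in O_{c'}\text{ in conflict}).\tag{8}$$

The sample $D$ consists of $D_0$ and, for each comparison counted with multiplicity, two test sequences of length $N$, one for each of its blocks. The block is repeated $\omega$ times for (4) and (5), and appears once for (6)–(8). There are $O(k^2)$ comparisons in (6)–(8), so

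$$S\le k^3+16M+10d+O(k^2)=k^3(1+O(1/m)).\tag{9}$$

**Step 2: separability and (i).** Let $g_0=k^2+2$ and $g_{t+1}=2g_t+5$. Define $g(i,j)=0$ except for the entries

$$\begin{gathered}g(i,j)=ij,\qquad g(b_0,j)=k^2+1\qquad(i,j\in I),\\ g(b_t,b_t)=g_t,\qquad g(b_{t+1},b_t)=g(b_t,b_{t+1})=g_t+1,\\ g(e_t,b_{t+1})=g_t+2,\qquad g(e_t,b_t)=-1.\end{gathered}$$

We now define costs $w$. For $i\notin\mathcal C$, set $w(i,z)=0$. For $j\ne z$, set $w(a,j)=1$, and $w(i,j)=2+g(i,j)$ if $i\notin\mathcal C\cup\{a\}$. For $c\in\mathcal C$, with $G=g_d+3$, set

$$w(c,b_d)=G,\qquad w(c,o)=2G+3\quad(o\in O_c),\qquad w(c,j)=G+1\quad\text{otherwise}.\tag{10}$$

Let $P(i,j)=e^{-\tau w(i,j)}$. Then $r=-\tau g$ on all entries appearing in (4) and (5). Substitution shows that all the margins in (4)–(8) are at least $\tau$. By Lemmas 1(iii) and 2(i), we obtain CRFs whose loss on $D$ tends to $0$. Thus $D$ is separable.

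If $\varphi$ is satisfiable, choose $o_c\in O_c$ without conflict and change each $w(c,o_c)$ to $0$. Only (8) involves these entries. At most one of two conflicting occurrences is chosen, so

$$w(c,o)+w(c',o')\ge2G+3=w(c,o')+w(c',o)+1.$$

The margins are therefore still at least $\tau$.

Every row of $w$ now has exactly one zero, and its other entries are at least 1. Hence the row sums of $P$ tend to 1, and normalizing the rows multiplies each entry by a factor tending to 1. The same two lemmas give HMCs whose loss tends to $0$.

**Step 3: (ii).** Let $\varphi$ be unsatisfiable, and consider any HMC. Let $\Delta_{ij}$, $\Delta_t$, $\Delta'$ and $\Delta''$ be the sums of the defects in (4), (5), (6)–(7) and (8) respectively, without multiplicities. Put $\Delta=\Delta'+\Delta''$ and $u_t=-r(b_t,b_t)$.

Since $s(b_d,b_d)=-u_d+s(b_d,a)$, comparisons (6) and (7) give

$$s(c,j)\le-u_d+\Delta'\qquad(j\in\Omega\setminus O_c).\tag{11}$$

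Rows $c$ and $a$ of $P$ both sum to 1. Hence, for each $c$, some $j_c\in\Omega$ has $s(c,j_c)\ge0$.

If some $j_c$ lies outside $O_c$, then (11) gives $u_d\le\Delta'$. Otherwise, two of the $j_c$ conflict, and (8) and (11) give $0\le2(-u_d+\Delta')+\Delta''$. In both cases, $u_d\le\Delta$.

Adding the five comparisons in (5), with their defects, gives $2u_t\le u_{t+1}+\Delta_t$. Therefore

$$\max(u_0,0)\le2^{-d}\Delta+\sum_{t<d}2^{-t-1}\Delta_t.$$

By (4), $|r(i,j)|\le\max(u_0,0)+\Delta_{ij}$. Using $k^3\theta_{ij}\le\omega M_{ij}$ and $\omega M\le2^d$, we obtain

$$k^3\sum_{i,j}\theta_{ij}|r(i,j)|\ \le\ \omega\sum_{i,j}M_{ij}\Delta_{ij}+\omega M\sum_{t<d}2^{-t-1}\Delta_t+\Delta.$$

By Lemma 1(ii), the right side is at most the total loss of the test sequences. Lemma 2(ii) then shows that the total loss on $D$ is at least

$$k^3N\log\frac k{4m}=k^3N(m-2)\log2.$$

Dividing by $SN$ and using (9) gives $\mathcal L_D(q)\ge m\log2-O(1)$. Since $K=\Theta(m2^m)$, we have $m\log2=\log K-\log\log K+O(1)$. All implied constants are absolute. ∎

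Taking for $\varphi$ a fixed unsatisfiable formula with repeated clauses gives a statement that needs no complexity assumption.

#### Corollary

For all $N\ge3$ and $K_0\ge\log N$, there is a sample of length $N$, with $K=\Theta(K_0)$ labels, on which CRFs have conditional perplexity arbitrarily close to 1 and every HMC has conditional perplexity at least $e^{-C_0}K/\log K$.

### 2.4 Training the MAP classifier

The logarithmic loss is unbounded, so a few pairs can dominate it. The next result only counts errors. Here the common length $N$ is part of the input.

#### Proposition 3

For every $\varepsilon>0$, it is NP-hard to distinguish, among separable samples, those of which some HMC recovers all pairs from those of which no HMC recovers more than a fraction $\varepsilon$.

#### Proof

We use the PCP theorem (Arora et al., 1998) in the form given by the construction of Feige et al. (1996). An instance consists of disjoint sets $O_c$, $c\in\mathcal C$, and a symmetric conflict relation between elements of different sets. For every $\varepsilon>0$, it is NP-hard to distinguish two cases:

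- one can choose an element of each set without conflict;
- every choice without conflict involves at most $\varepsilon|\mathcal C|$ sets.

Take $\Omega=\mathcal C\sqcup O\sqcup\{a,z,b\}$, where $O$ is the union of the $O_c$. Use the comparisons $s(c,b)<0$ for $c\in\mathcal C$, together with (7) and (8) with $b$ in place of $b_d$. The sample has one test sequence for each $c$. It consists of all the blocks that do not involve $\dagger$, followed by the $\dagger$-block of $s(c,b)<0$.

For $i\notin\mathcal C$, set $w(i,z)=0$ and $w(i,j)=1$ for $j\ne z$. Define the other rows by (10), with $b$ for $b_d$ and $G=2$. The matrix $e^{-\tau w}$ satisfies all comparisons with margin at least $\tau$, so the sample is separable by Lemma 1(iii). In the first case, set the chosen costs to zero and normalize, as in Step 2 above. For large $\tau$, this gives an HMC recovering all pairs.

Conversely, suppose an HMC recovers the sequences indexed by a nonempty set $\mathcal C'$. By Lemma 1(i), it satisfies (7) and (8), and $s(c,b)<0$ for $c\in\mathcal C'$. For such $c$, we thus have $s(c,j)<0$ at all labels outside $O_c$. Since $P$ is stochastic, some $o_c\in O_c$ has $s(c,o_c)\ge0$.

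If two of these conflicted, the left side of (8) would be nonnegative and its right side negative. So in the second case, $|\mathcal C'|\le\varepsilon|\mathcal C|$. ∎

Finally, we determine the exact complexity of recovering a whole sample. The class $\exists\mathbb R$, which contains NP, consists of the problems reducible in polynomial time to the existential theory of the reals. Solvability of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete (Schaefer and Štefankovič, 2017; Matoušek, 2014, Proposition 3.5).

#### Proposition 4

Fix $N\ge3$. Let $\mathcal R\subset(0,\infty)^n$ be defined by finitely many inequalities $F<F'$, whose sides are computed from $1,t_1,\dots,t_n$ by a circuit of additions and multiplications. One can build in polynomial time a separable sample $D$ of length $N$, with distinguished labels $a,0,1,\dots,n$, such that

$$\mathcal R=\left\{\left(\frac{P(a,1)}{P(a,0)},\dots,\frac{P(a,n)}{P(a,0)}\right):\ \text{the HMC }(\pi,P,E)\text{ recovers all of }D\right\},$$

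where the HMCs have positive parameters.

Consequently, deciding whether some HMC recovers all of a sample of length $N$ is $\exists\mathbb R$-complete, even for separable samples.

#### Proof

Write $p_j=P(a,j)$, $p(A)=\sum_{j\in A}p_j$ and $t_j=p_j/p_0$.

**Step 1: reduction to ratios.** Insert copy gates so that the operands of every sum or product are two distinct copy gates. Give each non-input gate $g$ two labels $g^-$ and $g^+$. For an input, let both denote its own label, with label $0$ for the constant 1.

Require $t_{g^-}$ to be less than the operation of $g$ applied to the lower values of its operands. Require $t_{g^+}$ to exceed that operation applied to their upper values. For each defining inequality $F<F'$, require $t_{F^+}<t_{(F')^-}$.

By monotonicity, every positive solution has $(t_1,\dots,t_n)\in\mathcal R$. Conversely, every point of $\mathcal R$ extends to a solution: insert a factor $1-\eta$ at each lower gate and $1+\eta$ at each upper gate, with $\eta>0$ small.

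The inequalities $t_h<t_i$, $t_h<t_i+t_j$ and $t_h<t_it_j$ read

$$\frac{p_h}{p_a}<\frac{p_i}{p_a},\qquad\frac{p_h}{p_a}<\frac{p_i+p_j}{p_a},\qquad\frac{p_h}{p_i}<\frac{p_j}{p_0}.$$

The reverse inequalities are treated alike. Every requirement thus has the form

$$\frac{p(A)}{p(B)}<\frac{p(A')}{p(B')},\tag{12}$$

with nonempty sets satisfying $A\cap B=A'\cap B'=\varnothing$.

**Step 2: reduction to comparisons.** For each inequality (12), add two labels $f,f'$ and require

$$\begin{gathered}s(f,j)>0\quad(j\in\Omega\setminus B),\qquad s(f',j)<0\quad(j\in\Omega\setminus A'),\\ s(f',j')<s(f,j)\quad\big((j,j')\in(A\times A')\cup(B\times B')\big).\end{gathered}\tag{13}$$

Here $\Omega$ is the final label set. The last condition is a comparison if $j=j'$. Otherwise, add a new label $h$ and replace it by the three comparisons

$$s(f',j')<s(h,j')<s(h,j)<s(f,j).$$

Let $D$ contain one test sequence of length $N$ for each block of each comparison.

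Consider the matrix with $P(f,\cdot)=2$, $P(f',\cdot)=1/2$, $P(h,j)=3/2$ for each $h$ and its associated $j$, and all other entries 1. It satisfies every comparison, so $D$ is separable. Moreover, by Lemma 1, a positive stochastic matrix belongs to an HMC recovering $D$ if and only if it satisfies every comparison.

**Step 3: the comparisons imply (12).** Let $P$ be such a matrix, and put $\sigma(i,j)=e^{s(i,j)}-1$. Then $\sum_{j\in\Omega}p_j\sigma(i,j)=0$ for every $i$. By (13), the numbers

$$\alpha=\min_{j\in A}\sigma(f,j),\qquad\beta=-\max_{j\in B'}\sigma(f',j)$$

are positive. Also $\sigma(f,\cdot)>-\beta$ on $B$, and $\sigma(f',\cdot)<\alpha$ on $A'$. Rows $f$ and $f'$ therefore give

$$\alpha p(A)-\beta p(B)<0<\alpha p(A')-\beta p(B'),$$

which implies (12).

**Step 4: the converse.** Let $p$ be any positive probability vector on $\Omega$ satisfying all the inequalities (12). For each of them, choose $\alpha>\alpha'>0$ and $\beta'>\beta>0$ such that

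$$\alpha p(A)<\beta p(B),\qquad\alpha'p(A')>\beta'p(B').$$

Set $\sigma(f,\cdot)=\alpha$ on $A$ and $-\beta$ on $B$. Set $\sigma(f',\cdot)=\alpha'$ on $A'$ and $-\beta'$ on $B'$. In each row $h$, choose two values with

$$\sigma(f',j')<\sigma(h,j')<\sigma(h,j)<\sigma(f,j).$$

Complete each of these rows by the constant that makes its $p$-mean zero. This constant is positive for $f$ and negative for $f'$. Set all other rows to zero. For small $\eta>0$, the matrix $P(i,j)=p_j(1+\eta\sigma(i,j))$ is positive and stochastic, has row $a$ equal to $p$, and satisfies every comparison. This proves the description of $\mathcal R$.

**Step 5: complexity.** Given strict polynomial inequalities over the reals, represent each variable, constant and intermediate result as a difference of two positive quantities. The two parts of a sum, difference or product are computed from those of its operands by a bounded number of additions and multiplications. This gives, in polynomial time, a set $\mathcal R$ that is nonempty exactly when the system is solvable. Hardness follows.

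For membership in $\exists\mathbb R$, recovery is expressed by the normalization constraints and at most $SK^N$ polynomial inequalities. ∎

For example, take $1<t$ and $Tt<T+1$, where $T=2^{2^n}$ is computed by repeated squaring. The resulting sample has size polynomial in $n$, and some HMC recovers it. In every such HMC with positive parameters, $P(a,0)$ and $P(a,1)$ are distinct and differ by less than $2^{-2^n}$, as do their logarithms. Writing either pair as rational numbers thus takes exponentially many digits. For CRFs, the linear program of Section 2.1 has a solution of polynomial size whenever it is feasible.

### 2.5 Earlier work and HMCs in natural language processing

Besides Azeraf et al. (2021, 2023), equivalence results were obtained by Smith and Johnson (2007) for weighted grammars and taggers, and by Heigold et al. (2011) for log-linear models in language and speech processing. Their normalizations for sequences use an explicit stopping event. Proposition 1(ii) and Proposition 2 measure the value of that convention: one extra label and one extra symbol can reduce the best perplexity from at least order $K/\log K$ to 1, and they reduce training to a convex problem.

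The closest precursor of our argument is Kuo (2006, Propositions 4.1 and 5.2). For chains with two or three states and no observations, he exhibits paths that are optimal for some real weights but for no stochastic matrix. His obstruction is that one row of a stochastic matrix cannot dominate another. This is the fact used after (11). He does not study the complexity of training or the loss in likelihood.

For Bayesian network classifiers without shared parameters, Roos et al. (2005) reduce conditional likelihood training to logistic regression under a graphical condition, and exhibit local optima for some other graphs. Greiner et al. (2005) prove NP-hardness for general networks with incomplete samples. The complexity results of Abe and Warmuth (1992) and Zubia and Jansen (2026) concern models whose states are not observed. Here the graph is a tree and every label is observed. The difficulty comes from sharing normalized parameters between positions.

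That a class can be hard to fit while a larger one is easy goes back to Pitt and Valiant (1988). Proposition 4 is a universality statement in the spirit of Mnëv (1988). Its first step is close to the $\exists\mathbb R$-hardness of comparing conditional probabilities (Mossé et al., 2024).

## 3 Conclusion and perspectives

Homogeneous CRFs and HMCs differ by a factor at the last position. We showed that this factor can cost almost all predictive power, as measured by conditional likelihood, even on sequences exponentially long in the number of labels. Detecting when it does is NP-hard, and exact fitting of the MAP classifier is $\exists\mathbb R$-complete. These are worst-case results, and a stopping event or position-dependent parameters remove the difficulty.

Our reductions let both $\Omega$ and $\Lambda$ grow, and Propositions 3 and 4 count whole sequences. A first perspective is to treat a fixed observation alphabet. A second is to count wrong labels under the maximum posterior mode classifier. A third is to decide whether homogeneous pairwise Markov chains, which have more parameters but are also normalized, show the same gap from the corresponding CRFs.
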